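# Randomized response is the exact price of node privacy in stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the communities of a stochastic block model can be estimated under node differential privacy. The model has a fixed number $k$ of equal-sized communities and expected degree $d\gtrsim\log n$. Suppose each pair of communities can be told apart from the subgraph it spans. We prove that for every fixed $\epsilon>0$, the minimax fraction of misclassified nodes converges to
$$\frac{k-1}{e^\epsilon+k-1}.$$
This is the error of a curator who is told the true labels and publishes them by randomized response. It is attained by a purely private algorithm that runs in polynomial time with high probability. The matching lower bound also holds under approximate privacy, and the condition on pairs of communities cannot be dropped. Our main tool extends randomized response from typical graphs to all graphs while inflating $\epsilon$ by a factor $1+o(1)$, in place of the usual factor 2. We also give a purely private algorithm that runs in polynomial time on every input and has error $O(e^{-c\epsilon}+e^{-cd})$ without the condition on pairs. Thus consistent estimation in polynomial time is possible exactly when $\epsilon\to\infty$.

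## 1 Introduction

Differential privacy is a constraint on an estimator, so one may ask for the minimax risk among the estimators that satisfy it. For network data, node privacy protects all the connections of any one individual. Community estimation is in direct tension with this requirement: the output contains a label for each individual, and that label is inferred from the connections being protected.

A simple benchmark measures the tension. Suppose the curator knows the true labels and only has to protect those. Randomized response [17] reports each label correctly with probability $e^\epsilon/(e^\epsilon+k-1)$, so its error is
$$r_k(\epsilon):=\frac{k-1}{e^\epsilon+k-1}.$$
A curator who sees only the graph has a harder task. Each node supplies evidence about all of its neighbors, and privacy must hold even on graphs that look nothing like the model. Existing node-private algorithms need $\epsilon\gtrsim\log n$ for their accuracy guarantees to apply. We show that, to first order, the two curators can achieve the same error.

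### 1.1 Main contributions

Our starting point is the work of Marchis, D'souza, Flídr and Loh [14]. The smallest budget allowed by their theorems is $\epsilon\asymp d\log^2n\gtrsim\log^3 n$, which gives error $O(1/d)$ under approximate privacy. We obtain three improvements.

1. **The exact risk.** Theorem 1 gives a purely private algorithm with risk $(1+o(1))r_k(\epsilon)$ for every fixed or slowly growing $\epsilon$. It applies even below the exact recovery threshold, where the graph leaves many labels ambiguous.
2. **Worst-case polynomial time.** Theorem 2 gives risk $O(e^{-c\epsilon}+e^{-cd})$ under pure privacy for all the unweighted models of [14]. The algorithm does not know the edge probabilities. The authors of [14] ask whether polynomial-time algorithms need a larger budget for consistency, and this shows that they do not.
3. **A sharp converse.** Theorem 3 shows that under a uniformly random assignment, every private algorithm has error at least $r_k(\epsilon)-o(1)$ with high probability.

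| Result | Privacy | Budget | Error | Runtime |
|---|---|---|---|---|
| [14, Theorem 4(2)] | approximate | $\epsilon\gtrsim d\log^2n$ | $O(1/d)$ | polynomial |
| [11] | pure | $\epsilon\gtrsim\log n$ | $e^{-c\epsilon}+e^{-cd}$ | exponential |
| [15] | pure | $\epsilon\gtrsim\log n$ | $e^{-c\epsilon}+e^{-cd}+n^{-c}$ | polynomial w.h.p. |
| Theorem 1 | pure | $\epsilon\ge d^{-1/15}$ | $e^{o(\epsilon)}r_k(\epsilon)+e^{-(1-o(1))I}$ | polynomial w.h.p. |
| Theorem 2 | pure | any | $O(e^{-c\epsilon}+e^{-cd})$ | polynomial |

*Table 1: Guarantees for fixed $k$. The divergence $I\asymp d$ is defined in Section 2.1. The results of [11, 15] assume one within-community and one between-community probability, and $d\ge C\log n$ for a large constant $C$.*

### 1.2 Related work

Klopp and Zadik [11] combined the exponential mechanism with the extension lemma of Borgs, Chayes, Smith and Zadik [4]. Marchis, Klopp, Loh and Zadik [15] obtained comparable accuracy in polynomial time with high probability. These are the closest upper bounds to ours. Both allow $k$ to grow slowly, which we do not. The lower bounds of [11, 14] swap two nodes and yield errors of order $e^{-2\epsilon}/n$ and $e^{-2\epsilon}$, respectively. We use the same swap, but apply it to products of entries of the confusion matrix.

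From [15] we take the plan of certifying the input and falling back on brute force when certification fails. That paper also uses randomized response, as the proposal in a rejection sampler. Our extension starts from a Lipschitz envelope, as in [4] and the inverse sensitivity mechanism [3]. It discounts inputs by their distance from a good set, in the spirit of propose-test-release [7]. The new step is the control of its normalizing constant. Refining labels by a local likelihood is standard without privacy [1, 9].

Chen, Sridharan and Steurer [5] recently introduced the sketch-and-decode method and applied it to pure *edge* privacy with two communities. The first stage of our second algorithm is an application of their method. They also prove an extension lemma based on mixing with a reference distribution.

### 1.3 Organization

Section 2 sets up the problem. Sections 3 and 4 present the two algorithms, and Section 5 gives the lower bounds. Section 6 lists open questions. All proofs are in the appendices.

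### 1.4 Notation

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and *entrywise* $\ell_1$ norms. The all-ones matrix is $J$. The probability simplex in $\mathbb R^k$ is $\Delta$, with vertices $e_1,\dots,e_k$. We view $z\in\Delta^n$ as an $n\times k$ matrix with rows $z_i$. A permutation $\sigma\in S_k$ acts linearly on each row by $\sigma e_a=e_{\sigma(a)}$.

Positive constants $c,C$ may depend on the fixed model parameters and change between lines. Upper bounds are asserted for sufficiently large $n$. Runtimes count operations on real numbers, including draws from standard distributions.

## 2 Background and problem setup

### 2.1 Stochastic block models

We identify a graph on $[n]$ with its adjacency matrix. An assignment $\theta\in[k]^n$ is *balanced* if it uses each label $n/k$ times. Its membership matrix $\Theta$ has rows $e_{\theta_i}$. For a symmetric $B\in(0,1]^{k\times k}$, let $P_\theta=(B_{\theta_i\theta_j})_{i,j\in[n]}$. We write $A\sim SBM(n,k,B,\theta)$ if the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $B_{\theta_i\theta_j}$. The true assignment is always balanced. Set $d=n\max(B)$ and $\mu=(n/k)B$.

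**Assumption 1.** The number $k\ge2$ is fixed, $B=a_nB_0$ for a fixed $B_0\in(0,1]^{k\times k}$ with distinct rows, and $d\ge c_0\log n$ for some fixed $c_0>0$.

This is weaker than the standing assumption of [14], where $B_0$ is invertible and $c_0$ is large.

**Assumption 2.** For all $a\ne b$, the numbers $B_{aa},B_{ab},B_{bb}$ are not all equal.

Assumption 2 holds for the models of [11, 15] and for every positive definite $B_0$. When $k=2$, it follows from Assumption 1.

The loss is
$$\ell(y,\theta)=\min_{\sigma\in S_k}\frac1n\big|\{i:\sigma(y_i)\ne\theta_i\}\big|.$$
The two losses in [14] satisfy $\mathcal L=2\ell$ and $\widetilde{\mathcal L}\le2k\ell$. The Chernoff–Hellinger divergence, which governs non-private recovery in sparse models [1, 18], is
$$I=\min_{a\ne a'}\max_{\tau\in[0,1]}\sum_b\left((1-\tau)\mu_{ab}+\tau\mu_{a'b}-\mu_{ab}^{1-\tau}\mu_{a'b}^{\tau}\right)\asymp d.$$

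### 2.2 Differential privacy

Two graphs *agree outside* $R\subseteq[n]$ if they induce the same graph on $[n]\setminus R$. The least size of such a set is the metric $d_{node}$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-node DP if
$$\mathbb P(\mathcal M(G)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(G')\in S)+\delta$$
for all events $S$ and all graphs with $d_{node}(G,G')\le1$. We use composition, group privacy, and the Laplace and exponential mechanisms in their standard forms [8].

## 3 Randomized response and its extension

We first show how to extend randomized response from any family of graphs with stable labels. We then construct such a family for the SBM.

### 3.1 An extension with vanishing overhead

Fix $\epsilon_0>0$. For $x\in\Delta$, $z\in\Delta^n$ and $y\in[k]^n$, define
$$\pi_x(a)=\frac{e^{\epsilon_0x_a}}{\sum_be^{\epsilon_0x_b}},\qquad p_z(y)=\prod_i\pi_{z_i}(y_i),\qquad \bar p_z=\frac1{k!}\sum_{\sigma\in S_k}p_{\sigma z}.$$
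Thus $\pi_{e_a}$ is randomized response applied to the label $a$.

**Definition 1.** Let $\mathcal D$ be a set of graphs and $L$ a positive integer. A map $z:\mathcal D\to\Delta^n$ is *$L$-stable* if:

1. For each $G\in\mathcal D$ and $a\in[k]$, at least $n/(2k)$ rows of $z(G)$ equal $e_a$.
2. Whenever $G,G'\in\mathcal D$ agree outside $R$, some $\sigma\in S_k$ satisfies $\sum_{i\notin R}\|z_i(G)-\sigma z_i(G')\|_1\le|R|/L^2$.

Rewiring a set of nodes may change their own labels arbitrarily, but it must have little effect on the other labels.

Let $\mathcal H$ be a nonempty set of graphs, and put
$$s=2L^2,\qquad\mathcal D=\{G:d_{node}(G,\mathcal H)\le s\},\qquad\eta=\epsilon_0/L,\qquad\nu=e^{-L\epsilon_0}.$$
For an arbitrary graph $G$, define a distribution $Q_G$ on $[k]^n$ by
$$f_G(y)=\max_{H\in\mathcal D}e^{-(\epsilon_0+5\eta)d_{node}(G,H)}\,\bar p_{z(H)}(y),\qquad Q_G(y)\propto e^{-\eta\, d_{node}(G,\mathcal H)}f_G(y)+\nu k^{-n}.\tag{1}$$
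Appendix B.1 proves the following guarantee.

**Proposition 1.** *Let $L\ge400$, $n\ge7k^3L^3$ and $\epsilon_0\ge L^{-1/2}$. If $z$ is $L$-stable on $\mathcal D$, then sampling from $Q_G$ is $((1+9/L)\epsilon_0,0)$-node DP. For $G\in\mathcal H$,*
$$Q_G=\frac{\bar p_{z(G)}+\nu k^{-n}}{1+\nu}.$$

The factor 2 in the general extension lemma [4] comes from the normalizing constant. In (1), the mass of $f_G$ is exactly one on $\mathcal D$, and a covering argument bounds it by $1/\eta$ elsewhere. Outside $\mathcal D$, the uniform term therefore dominates the total mass. The normalizing constant varies slowly in both regions.

### 3.2 Algorithm details

Set
$$w=\frac d{\log d},\quad\lambda=\sqrt{d\log d},\quad t=\Big\lfloor\frac{\log d}8\Big\rfloor,\quad L=\lfloor d^{1/7}\rfloor,\quad\epsilon_0=\frac\epsilon{1+9/L}.$$
For a vector $u\in\mathbb R^k$ of neighbor counts, define the Poisson likelihood scores and margins
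$$\Lambda_a(u)=\sum_b\big(u_b\log(B_0)_{ab}-\mu_{ab}\big),\qquad M_a(u)=\Lambda_a(u)-\max_{a'\ne a}\Lambda_{a'}(u).$$
Let $\varphi(u)$ be the Euclidean projection of $\Lambda(u)/w$ onto $\Delta$. The margins are $C$-Lipschitz, and
$$\varphi(u)=e_a\ \text{ if }M_a(u)\ge w,\qquad\|\varphi(u)-\varphi(u')\|_1\le C\|u-u'\|_1/w.\tag{2}$$
Call $\sigma$ an *automorphism* if $B_{\sigma(a)\sigma(b)}=B_{ab}$ for all $a,b$. In that case $\varphi(\sigma u)=\sigma\varphi(u)$. For a graph $H$, let $F_H(z)\in\Delta^n$ have rows $\varphi((Hz)_i)$.

**Definition 2.** Let $z\in\Delta^n$, let $\vartheta_i\in\arg\max_az_{ia}$, and let $T=\{i:M_{\vartheta_i}((Hz)_i)<2w\}$. The pair $(\vartheta,z)$ is a *certificate* for $H$ if:

1. $\vartheta$ uses each label at least $2n/(3k)$ times, and $\|H-P_\vartheta\|_2\le\lambda$.
2. $|T|\le tn/d$, and every node has at most $t$ neighbors in $T$.
3. $z_i=e_{\vartheta_i}$ for $i\notin T$, and $\|z-F_H(z)\|_1\le1/n$.

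The set $T$ holds the ambiguous nodes. Relabeling a certificate by an automorphism gives another certificate.

> **Algorithm 1: Certification** (input: a graph $H$)
>
> 1. Cluster the rows of a best rank-$k$ approximation of $H$, using a deterministic constant-factor approximation to $k$-means. Let $\Theta^0$ be the membership matrix.
> 2. For each $\sigma\in S_k$ in a fixed order, apply $F_H$ to $\sigma\Theta^0$ a total of $\lceil4\log_2n\rceil$ times to get $z$. Round $z$ to $\vartheta$. If $(\vartheta,z)$ is a certificate, return it.
> 3. If no certificate was found, report failure.

Let $\mathcal H$ be the set of graphs on which Algorithm 1 succeeds. For $G\in\mathcal D$, fix a nearest $H\in\mathcal H$ and a smallest set $W$ outside which $G$ and $H$ agree. With $(\vartheta,z)$ the certificate returned for $H$, define
$$\hat z_i(G)=\begin{cases}z_i,&i\notin W,\\ \varphi((Gz)_i),&i\in W.\end{cases}\tag{3}$$

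> **Algorithm 2: Certified randomized response** (input: $G$, $B$, $\epsilon$)
>
> 1. Run Algorithm 1 on $G$.
> 2. If it returns $(\vartheta,z)$, output a sample from $\bar p_z$ with probability $1/(1+\nu)$, and a uniform element of $[k]^n$ otherwise.
> 3. If it fails, compute the distribution (1) for the map $\hat z$ by enumeration, and output a sample from it.

### 3.3 Privacy and utility analysis

The next two lemmas are proved in Appendices B.2 and B.3. The first is deterministic.

**Lemma 1.** *Under Assumptions 1 and 2, the map $\hat z$ is $L$-stable on $\mathcal D$.*

**Lemma 2.** *Under Assumptions 1 and 2, let $A\sim SBM(n,k,B,\theta)$ and $T^*=\{i:M_{\theta_i}((A\Theta)_i)<3w\}$. Then $\mathbb E|T^*|\le ne^{-(1-o(1))I}$. With probability $1-e^{-\omega(d)}$, Algorithm 1 returns a certificate such that, for some $\sigma$, we have $z_i=\sigma e_{\theta_i}$ for all $i\notin T^*$.*

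Together with Proposition 1, they yield our main result, proved in Appendix B.4.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\epsilon\ge d^{-1/15}$. Algorithm 2 is $(\epsilon,0)$-node DP. For every balanced $\theta$ and $A\sim SBM(n,k,B,\theta)$, it runs in polynomial time with probability $1-e^{-\omega(d)}$, and its output satisfies*
$$\mathbb E\,\ell(\hat\theta,\theta)\le\exp\!\big(11\epsilon d^{-1/7}\big)\,\frac{k-1}{e^\epsilon+k-1}+e^{-(1-o(1))I}.$$

**Remark 1.** For $\epsilon=o(d^{1/7})$, the bound is $(1+o(1))r_k(\epsilon)$. The runtime guarantee is of the same kind as for the purely private algorithms of [14, 15]. Here the slow branch is taken with probability $n^{-\omega(1)}$.

## 4 Polynomial time on every input

Our second algorithm gives up the sharp constant. In return, it has no slow branch and does not need Assumption 2. Like the edge-flipping method of [14], it is given only $k$, $\epsilon$ and a degree bound $D$.

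### 4.1 Algorithm details

Assume $\epsilon\ge10$; for smaller budgets, output a fixed assignment. Put
$$\beta=\frac{\min\{\epsilon,\sqrt D\}}{10},\qquad N=n\lceil\sqrt\beta\rceil,\qquad\mathcal K=\{X\in[0,1]^{n\times n}:\|X\|_*\le\sqrt k\,n\}.$$
Let $\mathcal C(G)$ be the set of matrices $E$ with $0\le E\le G$ entrywise and all row and column sums at most $D$. Using a linear program of the kind in [10, 14, 15], define
$$\Phi_G(X)=\frac1D\min_{E\in\mathcal C(G)}\langle E,X-J\rangle-\frac{\|X\|_F^2}{2n}.$$
Following [5], we sample a sketch of $X$. Draw $n\times n$ matrices $\Xi_1,\dots,\Xi_N$ of independent random signs. Let $\mathcal SX=(\langle\Xi_l,X\rangle/n)_{l\le N}$, write $|y|=\|y\|_2/\sqrt N$ for $y\in\mathbb R^N$, and set
$$\Psi_G(y)=\max_{X\in\mathcal K}\big\{\Phi_G(X)-n|y-\mathcal SX|\big\}.$$

> **Algorithm 3: Sketching followed by voting** (input: $G$, $k$, $D$, $\epsilon$)
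>
> 1. Sample $y$ from the grid of mesh $n^{-2}$ in $[-2n,2n]^N$ with probability proportional to $e^{\beta\Psi_G(y)}$, up to total variation error $e^{-n^2}$.
> 2. Find $\widehat X\in\mathcal K$ minimizing $|y-\mathcal SX|$ to within $1/n$. Cluster its rows by approximate $k$-means to get $h\in[k]^n$. With probability $e^{-n}$, replace $h$ by a uniform element of $[k]^n$.
> 3. Separately for each $b\in[k]$, scan the pairs $(i,j)$ with $G_{ij}=1$ and $h_j=b$ in lexicographic order. Keep a pair if fewer than $D$ kept pairs begin with $i$ and fewer than $D$ end with $j$. Let $u_{ib}$ count the kept pairs beginning with $i$.
> 4. Add independent $\mathrm{Lap}(12kD/\epsilon)$ noise to each $u_{ib}$ to get $\tilde u$. Let $\hat\mu_a$ be the average of $\tilde u_i$ over $\{i:h_i=a\}$, or zero if this set is empty.
> 5. Output $\hat\theta_i\in\arg\min_a\|\tilde u_i-\hat\mu_a\|_\infty$ for each $i$.

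Step 3 is a bipartite form of the greedy truncation of Day, Li and Lyu [6].

### 4.2 Privacy and utility analysis

The proof of the next theorem is in Appendix C.

**Theorem 2.** *Suppose Assumption 1 holds and $3d+\log n\le D\le C_0d$ for a fixed $C_0$. For every $\epsilon>0$, Algorithm 3 is $(\epsilon,0)$-node DP and runs in polynomial time on every graph. For every balanced $\theta$ and $A\sim SBM(n,k,B,\theta)$,*
$$\mathbb E\,\ell(\hat\theta,\theta)\le C\big(e^{-c\epsilon}+e^{-cd}\big).$$

**Remark 2.** Expected error $O(1/d)$ needs only $\epsilon=O(\log d)$. By Markov's inequality, $\epsilon=O(\log n)$ gives error at most $1/d$ with probability $1-n^{-c}$. This is the conclusion of [14, Theorem 4(2)], with $\delta=0$ and a budget smaller by a factor of order $d\log n$.

## 5 Lower bounds

Our converse places no conditions on $B$ and does not require the mechanism to be symmetric. It is proved in Appendix D.1.

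**Theorem 3.** *Let $\mathcal M$ be $(\epsilon,\delta)$-node DP, let $\theta$ be a uniformly random balanced assignment, and let $A\sim SBM(n,k,B,\theta)$. Then*
$$\mathbb E\big(r_k(\epsilon)-\ell(\mathcal M(A),\theta)\big)_+\le k^2\left(\frac{4k}n+2\delta e^{-3\epsilon}\right)^{1/4}.$$

Since $r_k(\epsilon)\ge e^{-\epsilon}/2$, the right side is $o(r_k(\epsilon))$ when $e^{4\epsilon}=o(n)$ and $\delta=o(e^{-\epsilon})$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *If Assumption 2 holds, $d^{-1/15}\le\epsilon\le\min\{d^{1/8},\frac15\log n\}$ and $0\le\delta=o(e^{-\epsilon})$, then*
$$\inf_{\mathcal M\ (\epsilon,\delta)\text{-node DP}}\ \max_{\theta\text{ balanced}}\ \mathbb E\,\ell(\mathcal M(A),\theta)=(1+o(1))\,\frac{k-1}{e^\epsilon+k-1}.$$
2. *If $\delta=o(1)$, the minimax risk tends to zero if and only if $\epsilon\to\infty$. In that case, consistency is attained with $\delta=0$ in worst-case polynomial time.*

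Invertibility of $B_0$ cannot replace Assumption 2 in the first part. Appendix D.2 gives the following example.

**Proposition 2.** *For $k=512$ and $\epsilon=\frac32\log k$, there is an invertible $B_0$ for which the minimax risk under $(\epsilon,0)$-node DP is at least $1/8-o(1)$, although $r_k(\epsilon)<1/20$.*

## 6 Discussion

Under Assumption 2, the limiting risk at a fixed budget does not depend on the edge probabilities. Almost all of a node's budget can be spent on its own label, and its role in classifying other nodes costs a vanishing share.

Several questions remain. Algorithm 2 uses $B$ and is slow on atypical graphs, while Algorithm 3 loses a constant in the exponent. We do not know whether one algorithm can have the advantages of both. Proposition 2 shows that without Assumption 2 the risk can depend on $B_0$, and we have not determined how. We have also not treated weighted graphs, growing $k$, or $d=o(\log n)$.

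## Appendix A: Auxiliary results

Write $P=P_\theta$ throughout.

**Lemma 3.** *Under Assumption 1, $\mathbb P(\|A-P\|_2>\lambda/2)=e^{-\omega(d)}$.*

*Proof.* By [12, Theorem 5.2], $\|A-\mathbb EA\|_2\le C\sqrt d$ with probability at least $1-1/n$. Hence $\|A-P\|_2$ has median $O(\sqrt d)$. Talagrand's inequality [16] states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by $x$ with probability at most $4e^{-x^2/4}$. Apply it to $\|A-P\|_2/\sqrt2$, noting that $\lambda^2/d\to\infty$. ∎

**Lemma 4.** *If $\|X-P\|_F\le\alpha d$, a constant-factor approximation to $k$-means on the rows of $X$ gives labels $h$ with $\ell(h,\theta)\le C\alpha^2$.*

*Proof.* We use the standard argument of [12]. Replace each row of $X$ by its center to get $X'$. Then $\|X'-P\|_F\le C\alpha d$. Rows of $P$ from different communities are at distance at least $cd/\sqrt n$. Call $i$ good if $\|X'_i-P_i\|_2$ is less than half this distance. At most $C\alpha^2n$ nodes are not good.

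We may assume this number is below $n/k$, since otherwise the claim is trivial. Every community then has a good node, and good nodes from different communities lie in different clusters. As there are $k$ clusters, one permutation labels all good nodes correctly. ∎

For fixed $k$, the best choice of $k$ rows as centers is a deterministic polynomial-time constant-factor approximation. We also use two published results.

**Lemma 5** ([13]). *Let $\Xi$ be an $N\times p$ matrix of independent random signs, let $\mathcal T\subset\mathbb R^p$ be bounded, and let $g\sim N(0,I_p)$. With probability at least $1-2e^{-x^2}$,*
$$\sup_{v\in\mathcal T}\Big|\|\Xi v\|_2-\sqrt N\|v\|_2\Big|\le C\Big(\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|+x\sup_{v\in\mathcal T}\|v\|_2\Big).$$

**Lemma 6** ([2]). *Consider a regular grid with $m$ points per side in a cube in $\mathbb R^N$. Let $\psi$ be concave, and suppose its $\ell_\infty$-Lipschitz constant times the mesh is at most $1/2$. The Metropolis walk samples from the distribution proportional to $e^\psi$ on the grid, to total variation error $\tau$, in $\mathrm{poly}(N,m,\log(1/\tau))$ steps.*

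## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 1

By convexity, $\sum_be^{\epsilon_0x_b}\le e^{\epsilon_0}+k-1$ on $\Delta$. So every $\pi_x(a)$ is at least $1/(e^{\epsilon_0}+k-1)$. Since these numbers sum to one, each is also at most $e^{\epsilon_0}/(e^{\epsilon_0}+k-1)$. In addition,
$$\log\frac{\pi_x(a)}{\pi_{x'}(a)}\le\epsilon_0\Big((x-x')_a-\min_b(x-x')_b\Big)\le\epsilon_0\|x-x'\|_1.$$
Multiplying over nodes and averaging over permutations gives
$$\bar p_z(y)\le\exp\Big(\epsilon_0\sum_i\min\{1,\|z_i-z'_i\|_1\}\Big)\,\bar p_{z'}(y).\tag{4}$$

**Step 1: The mass on $\mathcal D$.** For $G,H\in\mathcal D$, stability and (4) give $\bar p_{z(H)}\le e^{\epsilon_0(1+L^{-2})d_{node}(G,H)}\bar p_{z(G)}$. Hence $f_G=\bar p_{z(G)}$, which has mass one. This also proves the formula for $Q_G$ on $\mathcal H$.

**Step 2: The mass outside $\mathcal D$.** Fix $G\notin\mathcal D$ and $m\ge1$ such that $\mathcal D_m=\{H\in\mathcal D:d_{node}(G,H)=m\}$ is nonempty. For each $H\in\mathcal D_m$, fix a set $R_H$ of size $m$ outside which $H$ agrees with $G$.

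Choose any $H_1\in\mathcal D_m$, and put $U_0=[n]$ and $U_1=R_{H_1}$. While some $H\in\mathcal D_m$ has $|U_j\setminus R_H|>m/L$, let $H_{j+1}=H$ and $U_{j+1}=U_j\cap R_H$. This stops at an index $j_*\le L$. For $j\le j_*$, the set $V_j=U_{j-1}\setminus U_j$ is disjoint from $R_{H_j}$. The sets $V_j$ and $U_{j_*}$ partition $[n]$.

For a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_{j_*})$ of permutations, let $z^{\boldsymbol\sigma}$ equal $\sigma_jz(H_j)$ on $V_j$, and let its rows on $U_{j_*}$ be uniform. Any $H\in\mathcal D_m$ agrees with $H_j$ outside $R_H\cup R_{H_j}$. Stability thus gives a tuple $\boldsymbol\sigma(H)$ with
$$\sum_{i\notin R_H\cup R_{H_j}}\|z_i(H)-\sigma_jz_i(H_j)\|_1\le2m/L^2\quad\text{for all }j\le j_*.\tag{5}$$
Compare $z(H)$ with $z^{\boldsymbol\sigma(H)}$ in (4). The nodes of $R_H$ contribute at most $m$ to the sum. Those of $U_{j_*}\setminus R_H$ contribute at most $m/L$, by the stopping rule. The rest contribute at most $2m/L$, by (5). Therefore
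$$\bar p_{z(H)}\le e^{(\epsilon_0+3\eta)m}\,\bar p_{z^{\boldsymbol\sigma(H)}}.\tag{6}$$

We claim that at most $e^{\eta m}$ different distributions appear on the right of (6). If $m\ge n/(7k)$, this holds because $(k!)^L\le e^{\eta m}$.

Suppose $m<n/(7k)$. The distribution depends on $\boldsymbol\sigma(H)$ only through the permutations $\tau_j=\sigma_1^{-1}\sigma_j$. By (5),
$$\|z(H_1)-\tau_jz(H_j)\|_1\le6m+4m/L^2\le7m.$$
Distinct permutations $\tau,\tau'$ differ on at least two labels, so Definition 1(1) gives $\|\tau z(H_j)-\tau'z(H_j)\|_1\ge2n/k>14m$. Thus $\tau_j$ does not depend on $H$, and only one distribution appears. This proves the claim.

Bounding the maximum in (1) by a sum over $m$ and over these distributions, we obtain
$$\sum_yf_G(y)\le\sum_{m\ge1}e^{-(\epsilon_0+5\eta)m}e^{(\epsilon_0+3\eta)m}e^{\eta m}\le1/\eta.$$

**Step 3: Normalization.** Let $Z(G)$ be the normalizing constant in (1), and let $Z_0(G)=e^{-\eta d_{node}(G,\mathcal H)}+\nu$. They are equal on $\mathcal D$ by Step 1. Outside $\mathcal D$, we have $e^{-\eta d_{node}(G,\mathcal H)}\le\nu^2$. Moreover,
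$$\nu\le e^{-\sqrt L}\le L^{-3}\le\min\{\eta,\eta^2\}.$$
By Step 2, both $Z(G)$ and $Z_0(G)$ then lie in $[\nu,(1+\eta)\nu]$. Hence $|\log Z-\log Z_0|\le\eta$ everywhere.

Between adjacent graphs, $\log Z_0$ changes by at most $\eta$, so $\log Z$ changes by at most $3\eta$. By the triangle inequality, the logarithm of the unnormalized weight in (1) changes by at most $\epsilon_0+6\eta$. The total is $\epsilon_0+9\eta$. ∎

### B.2 Proof of Lemma 1

We begin with a contraction estimate. Put $\kappa=C\log^3(d)/d$, for a sufficiently large $C$.

**Lemma 7.** *Let $H,H'$ be graphs, each within spectral distance $\lambda$ of a matrix with entries in $[0,d/n]$. Suppose that in both graphs every node has at most $t$ neighbors in a set $T_0$. Let $x\in[0,2]^n$ satisfy $\|x\|_1\le2n/\log^2d$. Let $u_i,u_i'\in\mathbb R^k$, for $i$ in a set $S$, satisfy*
$$\|u_i-u_i'\|_1\le((H+H')x)_i.$$
*Suppose that for each $i\in S\setminus T_0$, one of $u_i,u_i'$ has margin at least $2w$ for some label. Then*
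$$\sum_{i\in S}\|\varphi(u_i)-\varphi(u'_i)\|_1\le\kappa\|x\|_1.$$

*Proof.* By (2), the nodes of $T_0$ contribute at most $Ct\|x\|_1/w$. Any other node contributes zero unless $((H+H')x)_i\ge cw$.

Write $H+H'=\bar P+E$, where $\bar P$ has entries in $[0,2d/n]$ and $\|E\|_2\le2\lambda$. Since $(\bar Px)_i\le4d/\log^2d\le cw/2$, such a node has $(Ex)_i\ge cw/2$. As $\|Ex\|_2^2\le8\lambda^2\|x\|_1$, there are at most $C\lambda^2\|x\|_1/w^2$ of them. Each contributes at most 2, and $\lambda^2/w^2=\log^3(d)/d$. ∎

**Lemma 8.** *Let $(\vartheta,z)$ and $(\vartheta',z')$ be certificates for graphs $H,H'$ that agree outside $R$. There is a permutation $\sigma$ such that $\Gamma=\sum_{i\notin R}\|z_i-\sigma z_i'\|_1$ satisfies the following.*

1. *If $|R|>n/\log^2d$, then $\Gamma\le C|R|\log^3(d)/\sqrt d$.*
2. *If $|R|\le n/\log^2d$, then $\sigma$ is an automorphism and $\Gamma\le2\kappa|R|+4/n$.*

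*Proof.* Consider the cells $S_{ab}=\{i\notin R:\vartheta_i=a,\ \vartheta'_i=b\}$. The restriction of $P_\vartheta-P_{\vartheta'}$ to $[n]\setminus R$ has spectral norm at most $2\lambda$. Testing it on the indicators of two cells gives
$$|B_{aa'}-B_{bb'}|\sqrt{|S_{ab}||S_{a'b'}|}\le2\lambda.$$
Distinct entries of $B$ differ by at least $cd/n$. Call a cell *large* if its size exceeds $C_1n\lambda/d$, for a large constant $C_1$. Then
$$B_{aa'}=B_{bb'}\quad\text{whenever }S_{ab}\text{ and }S_{a'b'}\text{ are large (and possibly equal).}\tag{7}$$

If $S_{ab}$ and $S_{ab'}$ are large, (7) shows that $B_{bb},B_{bb'},B_{b'b'}$ all equal $B_{aa}$. Assumption 2 forces $b=b'$. The same holds with the two indices exchanged. So there is a permutation $\sigma$ such that every large cell has the form $S_{\sigma(b)b}$.

Only nodes in small cells or in $T\cup T'$ contribute to $\Gamma$. Hence
$$\Gamma\le Cn\sqrt{\log(d)/d},\tag{8}$$
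which proves part 1.

In part 2, each label $b$ occurs in $\vartheta'$ at least $n/(2k)$ times outside $R$. So every cell $S_{\sigma(b)b}$ is large, and $\sigma$ is an automorphism by (7). Relabel the second certificate so that $\sigma$ is the identity.

Put $x_i=\|z_i-z_i'\|_1$ for $i\notin R$ and $x_i=1$ for $i\in R$. By (8), $\|x\|_1=\Gamma+|R|\le2n/\log^2d$. For $i\notin R$,
$$\|(Hz)_i-(H'z')_i\|_1\le\sum_{j\notin R}H_{ij}x_j+\sum_{j\in R}(H_{ij}+H'_{ij})\le((H+H')x)_i.$$
Lemma 7 with $T_0=T\cap T'$, together with Definition 2(3), gives $\Gamma\le2/n+\kappa(\Gamma+|R|)$. Since $\kappa\le1/2$, part 2 follows. ∎

We now prove Lemma 1. For each $a$, at least $2n/(3k)-tn/d-s\ge n/(2k)$ rows of $\hat z(G)$ equal $e_a$. This is the first stability condition.

For the second, we may assume $G\ne G'$, so $m=|R|\ge1$. Let $(H,W,z)$ and $(H',W',z')$ be as in (3). The graphs $H,H'$ agree outside $\tilde R=R\cup W\cup W'$, which has size at most $m+2s$. Take $\sigma$ from Lemma 8 applied to $\tilde R$.

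If $|\tilde R|>n/\log^2d$, then $m\ge|\tilde R|/2$. The sum in Definition 1(2) is at most
$$Cm\log^3(d)/\sqrt d+4s\le m/L^2,$$
because $L\le d^{1/7}$ and $d\le n$.

Otherwise $\sigma$ is an automorphism, and we may take it to be the identity. The nodes outside $\tilde R$ contribute at most $2\kappa(m+2s)+4/n$. In particular, $\|z-z'\|_1\le C(m+s)$.

There remain at most $2s$ nodes $i\in(W\cup W')\setminus R$. For each of them,
$$\|(Gz)_i-(G'z')_i\|_1\le\|z-z'\|_1+m\le C(m+s).$$
Also $\|\hat z_i(G)-\varphi((Gz)_i)\|_1\le1/n+Cs/w$. Indeed, this difference is zero for $i\in W$, and for $i\notin W$ the $i$th rows of $G$ and $H$ differ in at most $s$ places. The same bound holds for $G'$. By (2), each remaining node contributes at most $C(m+s)/w$.

The total is at most $Cs^2m\log^3(d)/d$. This is below $m/L^2$ because $L^6\le d^{6/7}$. ∎

### B.3 Proof of Lemma 2

**Step 1: Ambiguous nodes are few and scattered.** Fix a set $S$ of at most $t+1$ nodes. For $i\in S$, let $u^i=\sum_{j\notin S}A_{ij}e_{\theta_j}$. These vectors are independent of each other and of the edges inside $S$. If $i\in T^*$, then $M_{\theta_i}(u^i)<4w$.

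Let $a=\theta_i$, $a'\ne a$ and $\tau\in[0,1]$. The coordinates of $u^i$ are independent binomials with means $\mu_{ab}-O(t)$. A binomial $X$ satisfies $\mathbb Ee^{xX}\le\exp((e^x-1)\mathbb EX)$. Therefore
$$\log\mathbb Ee^{\tau(\Lambda_{a'}(u^i)-\Lambda_a(u^i))}\le-\sum_b\left((1-\tau)\mu_{ab}+\tau\mu_{a'b}-\mu_{ab}^{1-\tau}\mu_{a'b}^\tau\right)+O(t).$$
Markov's inequality and a union bound over $a'$ give
$$\mathbb P(M_a(u^i)<4w)\le p:=ke^{-I+4w+Ct}=e^{-(1-o(1))I}.$$
In particular, $\mathbb E|T^*|\le np$.

By the independence above, the probability that some node has at least $t$ neighbors in $T^*$ is at most $n\cdot n^t(d/n)^tp^t=n(dp)^t$. Similarly, $\mathbb E\binom{|T^*|}t\le(np)^t$. If $|T^*|>tn/d$, then $\binom{|T^*|}t\ge(n/d)^t$, so this event has probability at most $(dp)^t$.

Both bounds are $e^{-\omega(d)}$, since $t\to\infty$ and $I\asymp d\gtrsim\log n$. From now on we exclude these two events and the event of Lemma 3.

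**Step 2: The iteration converges.** Let $\mathcal Z=\{z\in\Delta^n:z_i=e_{\theta_i}\text{ for all }i\notin T^*\}$. If $z$ is within $\ell_1$ distance 1 of $\mathcal Z$, then $\|(Az)_i-(A\Theta)_i\|_1\le2t+1$ for all $i$. Hence
$$M_{\theta_i}((Az)_i)\ge2w\ \text{ for all }i\notin T^*,\qquad\text{and so }F_A(z)\in\mathcal Z.\tag{9}$$
By Brouwer's theorem, $F_A$ has a fixed point $z^*\in\mathcal Z$. Apply Lemma 7 with $H=H'=A$, $T_0=T^*$ and $x_i=\|z_i-z_i^*\|_1$. It gives
$$\|F_A(z)-z^*\|_1\le\tfrac12\|z-z^*\|_1\quad\text{whenever }\|z-z^*\|_1\le2n/\log^2d.$$

A best rank-$k$ approximation of $A$ is within spectral distance $\lambda$ of $P$, and thus within Frobenius distance $\sqrt{2k}\lambda$. By Lemma 4, some $\sigma$ has $\|\sigma\Theta^0-z^*\|_1\le Cn\log(d)/d$. For this $\sigma$, the last two iterates are within $n^{-2}$ of $z^*$.

By (9), the final iterate $z$ lies in $\mathcal Z$ and has $T\subseteq T^*$. Also $\|z-F_A(z)\|_1\le2n^{-2}$. Its rounding $\vartheta$ equals $\theta$ outside $T^*$, so
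$$\|A-P_\vartheta\|_2\le\frac\lambda2+\frac dn\sqrt{2n|T^*|}\le\frac\lambda2+\sqrt{2td}\le\lambda.$$
Thus $(\vartheta,z)$ is a certificate, and Algorithm 1 succeeds.

**Step 3: Every certificate is accurate.** The algorithm may return a different certificate $(\vartheta',z')$. By Lemma 8 with $R=\emptyset$, after relabeling by an automorphism we have $\|z'-z\|_1\le4/n$. For $i\notin T^*$, this gives $\vartheta'_i=\theta_i$, and (9) gives $i\notin T'$. Hence $z'_i=e_{\theta_i}$. ∎

### B.4 Proof of Theorem 1

For large $n$, the numerical hypotheses of Proposition 1 hold, and $\mathcal H$ is nonempty by Lemma 2. By Lemma 1 and Proposition 1, Algorithm 2 samples from $Q_G$ on every input and is $(\epsilon,0)$-node DP. It takes polynomial time on $\mathcal H$, so Lemma 2 gives the runtime claim.

On the event in Lemma 2, and after aligning labels, a sample from $\bar p_z$ mislabels each node outside $T^*$ with probability $r_k(\epsilon_0)$. Therefore
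$$\mathbb E\,\ell(\hat\theta,\theta)\le r_k(\epsilon_0)+\nu+\mathbb E|T^*|/n+e^{-\omega(d)}.$$
The last two terms sum to at most $e^{-(1-o(1))I}$. For the first two, $r_k(\epsilon_0)\le e^{9\epsilon/L}r_k(\epsilon)$ and
$$\nu\le e^{-\epsilon}e^{-(L-2)\epsilon_0}\le2r_k(\epsilon)e^{-\sqrt L/2}\le(\epsilon/L)\,r_k(\epsilon).$$
Their sum is at most $e^{10\epsilon/L}r_k(\epsilon)\le\exp(11\epsilon d^{-1/7})r_k(\epsilon)$. ∎

## Appendix C: Proofs for Section 4

We prove the three claims of Theorem 2 in turn.

### C.1 Computational feasibility

The function $\Phi_G(X)-n|y-\mathcal SX|$ is jointly concave in $(X,y)$. Hence $\Psi_G$ is concave. It is also $n$-Lipschitz in $\ell_\infty$, so Lemma 6 applies to $\beta\Psi_G$.

The ellipsoid method evaluates $\Psi_G$ to within $e^{-n^3}$ in polynomial time. Over polynomially many Metropolis steps, this error changes the output distribution by $o(e^{-n^2})$ in total variation. The remaining steps take polynomial time as well.

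### C.2 Privacy

Let $G,G'$ agree outside $\{v\}$. Zeroing row and column $v$ of $E\in\mathcal C(G)$ gives a member of $\mathcal C(G')$ and changes $\langle E,X-J\rangle$ by at most $2D$. Thus $\Phi_G$ and $\Psi_G$ have sensitivity at most 2, for every sketch.

With exact sampling, $h$ would be $(4\beta,0)$-node DP, and each of its values would have probability at least $(ek)^{-n}$. An additive error of $e^{-n^2}$ changes these probabilities by a factor $1+o(1)$. So $h$ is $(\epsilon_1,0)$-node DP, where
$$\epsilon_1=4\beta+1\le\min\{\epsilon/2,\sqrt D\}.$$

Now fix $h$ and $b$. Compare the scan in step 3 on $G$ with the scan on $G$ after isolating $v$. Each node has two counters, one for each coordinate of a pair. We track the $\ell_1$ difference between the two scans over the counters of nodes other than $v$.

At most $2D$ kept pairs involve $v$, and each raises the difference by at most one. Suppose another pair is kept in just one scan. Then one of its counters is full in the other scan and not in this one. The difference at that counter falls by one, and the difference at its second counter rises by at most one. So the final difference is at most $2D$.

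Including $u_{vb}\le D$, the column $u_{\cdot b}$ changes by at most $3D$. Hence $u$ changes by at most $6kD$ between $G$ and $G'$. Step 4 costs $\epsilon/2$, and composition proves the claim.

### C.3 Utility

By enlarging $C$, we may assume that $\epsilon$, and hence $\beta$, exceeds any given constant. Fix a small constant $\alpha>0$.

By a Chernoff bound, the maximum degree exceeds $D$ with probability at most $ne^{(e-1)d-D}\le e^{-d}$. The set $\mathcal K-\mathcal K$ has Frobenius radius at most $n$. Its Gaussian width is $O(n^{3/2})$, by the duality of the nuclear and spectral norms. Lemma 5 with $x=\sqrt n$ gives
$$\Big||\mathcal SX-\mathcal SX'|-\|X-X'\|_F/n\Big|\le C\beta^{-1/4}\quad\text{for all }X,X'\in\mathcal K,\tag{10}$$
with probability at least $1-2e^{-n}$. We work on these two good events and on $\{\|A-P\|_2\le\lambda\}$.

**Step 1: The initial labels.** Let $X^\circ=nP/D\in\mathcal K$ and $y^\circ=\mathcal SX^\circ$. Since $X-J\le0$ entrywise, the minimum defining $\Phi_A$ is attained at $E=A$. Thus
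$$\Phi_A(X)-\Phi_A(X^\circ)=-\frac{\|X-X^\circ\|_F^2}{2n}+\frac{\langle A-P,X-X^\circ\rangle}D.$$
The last term is at most $2\sqrt kn\lambda/D\le Cn\beta^{-1/4}$.

Write $r=|y-y^\circ|$. Using (10) and $\min_{x\ge0}\{x^2/2+(r-x)_+\}\ge\min\{r,r^2\}/2$, we get
$$-r\le\frac{\Psi_A(y)-\Phi_A(X^\circ)}n\le-\frac{\min\{r,r^2\}}2+C\beta^{-1/4}.$$
The ball $\{r\le1/\beta\}$ lies in the sampling cube. Comparing volumes, the ball $\{r\le j+1\}$ contains at most $(4(j+1)\beta)^N$ times as many grid points. Summing over the shells $j\le r<j+1$ gives, for exact sampling,
$$\mathbb P(r>\alpha)\le\sum_{j\ge0}(4(j+1)\beta)^N\exp\Big(-\beta n\big(\tfrac12\max\{\alpha^2,j\}-C\beta^{-1/4}\big)\Big)\le e^{-n}.$$
The last inequality holds for large $\beta$, because $N\le2n\sqrt\beta$.

When $r\le\alpha$, (10) gives $\|\widehat X-X^\circ\|_F\le3\alpha n$. Lemma 4 applied to $D\widehat X/n$ then gives $\ell(h,\theta)\le C\alpha^2$. Including the sampling error and the uniform replacement, this fails with probability at most $3e^{-n}$.

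**Step 2: Voting.** Align the labels of $h$ with $\theta$. No pair is discarded, so $u_{ib}=\sum_{j:h_j=b}A_{ij}$. Let $\bar u_{ib}=\sum_{j:h_j=b}P_{ij}$, which satisfies $\|\bar u_i-\mu_{\theta_i}\|_\infty\le C\alpha^2d$.

The average of $u_i-\bar u_i$ over $\{h_i=a\}$ is $O(\lambda)$, by the spectral bound. The average Laplace noise is at most $\alpha^2d$ in each coordinate, except with probability $e^{-cn}$. Hence $\|\hat\mu_a-\mu_a\|_\infty\le C\alpha^2d$.

Define the constant $\gamma>0$ by $8\gamma d=\min_{a\ne a'}\|\mu_a-\mu_{a'}\|_\infty$, and choose $\alpha$ so that $C\alpha^2<\gamma$. Node $i$ is then labeled correctly unless one of two events occurs. The first is that one of its noise variables exceeds $\gamma d$ in absolute value, which has probability at most $ke^{-c\epsilon}$. The second is
$$\max_b\Big|\sum_{j:h_j=b}(A_{ij}-P_{ij})\Big|>\gamma d.\tag{11}$$

We bound the unconditional probability of (11) using the privacy of $h$. Let $h'$ be the result of steps 1–2 on the graph with $i$ isolated. Given $A$, the distribution of $h$ is at most $e^{\epsilon_1}$ times that of $h'$. Since $h'$ is independent of row $i$ of $A$, Bernstein's inequality bounds the probability of (11) by $2ke^{\sqrt D-cd}$.

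Adding the failure probabilities and averaging over $i$ proves the theorem. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 3

Let $q=e^{-\epsilon}$ and $y=\mathcal M(A)$. The confusion matrix
$$K_{ab}(y,\theta)=\frac kn\big|\{i:\theta_i=a,\ y_i=b\}\big|$$
has rows summing to one.

**Step 1: An inequality for products.** Fix $a\ne a'$ and $b\ne b'$, and put
$$g(y,\theta)=\big(q^2K_{ab}K_{a'b'}-K_{ab'}K_{a'b}\big)_+\in[0,q^2].$$
Choose $i$ and $j$ uniformly from communities $a$ and $a'$, and swap their labels to obtain $\theta'$. Couple $A$ with $A'\sim SBM(n,k,B,\theta')$ so that they agree outside $\{i,j\}$. Let $y'=\mathcal M(A')$. Group privacy gives
$$\mathbb E\big[g(y,\theta)1\{y_i=b,y_j=b'\}\big]\le q^{-2}\,\mathbb E\big[g(y',\theta)1\{y'_i=b,y'_j=b'\}\big]+(1+e^\epsilon)\delta q^2.$$
The left side equals $\mathbb E[gK_{ab}K_{a'b'}]$.

The swap changes each entry of the confusion matrix by at most $k/n$, so $g(y',\theta)\le g(y',\theta')+4k/n$. The pair $(y',\theta')$ has the same distribution as $(y,\theta)$. Given this pair, $i$ and $j$ are independent and uniform in communities $a'$ and $a$ of $\theta'$. So the expectation on the right is at most $\mathbb E[gK_{a'b}K_{ab'}]+4k/n$.

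Multiplying by $q^2$ and rearranging yields
$$\mathbb Eg^2\le4k/n+2\delta q^3.$$
Let $\xi$ be the maximum of $\sqrt g$ over all choices of $a,a',b,b'$. Then
$$\mathbb E\xi\le(\mathbb E\xi^4)^{1/4}\le k\,(4k/n+2\delta q^3)^{1/4}.\tag{12}$$

**Step 2: From products to the loss.** Permute the columns of $K$ to maximize its trace $S$. This leaves $\xi$ unchanged, and $\ell(y,\theta)=1-S/k$. For $a\ne b$, the definition of $\xi$ gives $\sqrt{K_{ab}K_{ba}}\ge q\sqrt{K_{aa}K_{bb}}-\xi$. Two uses of the AM–GM inequality then give
$$K_{aa}K_{ab}+K_{bb}K_{ba}\ge2\sqrt{K_{aa}K_{bb}}\sqrt{K_{ab}K_{ba}}\ge2qK_{aa}K_{bb}-\xi(K_{aa}+K_{bb}).$$
Summing over pairs and applying Cauchy–Schwarz,
$$S=\sum_{a,b}K_{aa}K_{ab}\ge(1-q)\sum_aK_{aa}^2+qS^2-(k-1)\xi S\ge\frac{1+(k-1)q}kS^2-(k-1)\xi S.$$
Since $S>0$, this implies $\ell(y,\theta)\ge r_k(\epsilon)-(k-1)\xi$. The theorem follows from (12). ∎

### D.2 Proof of Proposition 2

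Let $(B_0)_{ab}=1$ if $|a-b|=k/2$, and $(B_0)_{ab}=1/2$ otherwise. Its eigenvalues are $(k+1)/2$ and $\pm1/2$, so it is invertible.

The first $k/2$ communities span an Erdős–Rényi graph with edge probability $a_n/2$. Let $G_0$ be an Erdős–Rényi graph on $[n]$ with this edge probability. For every balanced $\theta$, we can couple $A$ and $G_0$ so that $d_{node}(A,G_0)\le n/2$. Group privacy gives
$$\mathbb P\big(\ell(\mathcal M(A),\theta)\le1/8\big)\le k^{3n/4}\,\mathbb P\big(\ell(\mathcal M(G_0),\theta)\le1/8\big).$$

There are at least $k^n/(n+1)^k$ balanced assignments. At most $k!\,2^nk^{n/8}$ of them are within loss $1/8$ of a given output. The average of the left side over $\theta$ is therefore at most
$$k!\,(n+1)^k\,(2k^{-1/8})^n=o(1).$$
So the minimax risk is at least $1/8-o(1)$. Finally, $r_k(\epsilon)\le k^{-1/2}<1/20$. ∎
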